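# Exact Kernel Stein Discrepancy Tests from $\sqrt n$ Density Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goodness-of-fit (GoF) tests built on the kernel Stein discrepancy (KSD) apply to targets that can be neither normalized nor sampled. They are calibrated by the wild bootstrap, so their level is only asymptotic, with or without Nyström acceleration. We determine what finite-sample validity costs. We construct a test whose size is exactly $\alpha$ for every unnormalized density, with no assumption on smoothness, moments or mixing. Under regularity conditions that involve neither the dimension nor spectral decay, it rejects whenever the wild bootstrap KSD test does, outside an event whose probability vanishes uniformly over targets and alternatives. Besides the Stein kernel matrix, it uses $\sqrt n\,\mathrm{polylog}(n)$ evaluations of the unnormalized density in total. This is optimal up to logarithms: a valid test with $o(\sqrt n)$ evaluations has trivial local power, however many scores it computes. A Nyström version is also exact and needs only a near-linear number of kernel evaluations. It attains the local power of the quadratic-time KSD test or, if desired, of a maximum mean discrepancy test that is given the normalized target.

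## 1. Introduction

A GoF test decides from i.i.d. observations $X_1,\dots,X_n\sim\mathbb P$ whether $\mathbb P$ equals a target $\mathbb P_0$. For posteriors and energy-based models, $\mathbb P_0$ is available only through an unnormalized density $p$. KSD tests (Chwialkowski et al., 2016; Liu et al., 2016) are designed for this situation, as they need only the score $\nabla\log p$ at the observations.

Their two standard weaknesses are the quadratic runtime and the intractable null distribution. Kalinke et al. (2026) address the first by showing that the Nyström method preserves the asymptotic level and the local consistency of the wild bootstrap test. The second remains. Kernel two-sample and independence tests are made exact by permutations, but GoF testing has no comparable symmetry (Schrab, 2025). The level of a KSD test is thus a limit, taken for a fixed target under moment conditions that are easy to violate. For example, for the spherical Stein kernel of Xu and Matsuda (2020) and the uniform target on the two-sphere, a benchmark in Kalinke et al. (2026), the diagonal contains the non-integrable term $\cot^2\theta_1$.

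Three finite-sample remedies are known. The parametric bootstrap (Schrab et al., 2022) requires exact samples from $\mathbb P_0$. Markov chain copies of the data (Besag and Clifford, 1989; Dombowsky et al., 2026) are always valid, but their power depends on how far the chains move, and updating each observation once costs $n$ density evaluations per copy. The betting test of Martinez-Taboada and Ramdas (2025) requires a global lower bound on the Stein kernel, derived for each target, and its power guarantee concerns fixed alternatives. To our knowledge, it is open whether one test can be valid for all targets and retain the power of the KSD test uniformly, and how much access to $p$ this takes.

Our **contributions** answer both questions.

1. We construct a test of size exactly $\alpha$ for every $p$. It remains exact even if the supplied score is wrong.
2. We prove that it loses no power against the wild bootstrap test, with a bound that is uniform in the target, the alternative and the dimension.
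3. We show that $\sqrt n$ density evaluations are necessary for this, and sufficient up to logarithmic factors.
4. We give an exact Nyström version that reproduces the local power of the KSD test, or of tests that know the normalizing constant.

| Summary | Result |
|---|---|
| Bounded Stein identity for arbitrary densities | Lemma 1 |
| Exact size and number of evaluations | Theorem 2 |
| No loss of power | Theorem 4 |
| Lower bound on density evaluations | Theorem 5 |
| Exact Nyström tests | Theorem 6 |

The construction borrows several ideas. Replicating a payoff by a martingale underlies the game-theoretic central limit theorem (Shafer and Vovk, 2001) and the sequentialized tests of Koning and van Meer (2025). Martinez-Taboada and Ramdas (2026) study Gaussian-efficient betting for bounded means. The Stein operator is a derivative along a transport of the data (Liu and Wang, 2016). We discretize this derivative with flux limiters, as in numerical conservation laws (Boris and Book, 1973), and check it at a few random observations on dyadic scales, in the spirit of spot-checking (Ergün et al., 2000).

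The article is **structured** as follows. Sections 2 and 3 fix notation and background. Section 4 states the results and Section 5 proves them. The appendices contain auxiliary and external results.

## 2. Notations

Let $[n]=\{1,\dots,n\}$ and $\operatorname{clip}(y;c)=\max(-c,\min(y,c))$. Hilbert spaces are real and separable, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. For a real or Hilbert-valued random variable $Y$, put
$$\|Y\|_r=(\mathbb E\|Y\|^r)^{1/r},\qquad \|Y\|_*=\sup_{r\ge2}r^{-2}\|Y\|_r .$$
The second norm is finite for sub-exponential variables and for products of two of them. The $u$-quantile of a distribution function $F$ is $F^{-1}(u)=\inf\{x:F(x)\ge u\}$. The letters $R_i$ denote independent Rademacher signs. Unless stated otherwise, $C$ is a constant that depends at most on $\alpha$ and may change between occurrences.

## 3. Background

### 3.1 Kernel Stein Discrepancy

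Let $\nu$ be a $\sigma$-finite measure on $\mathcal X$. A *target* is a measurable $p:\mathcal X\to[0,\infty)$ with $0<\int p\,\mathrm d\nu<\infty$, and $\mathbb P_0\propto p\,\mathrm d\nu$. Let $\Psi:\mathcal X\to\mathcal H$ be a measurable Hilbert-valued feature map and $K_0(x,y)=\langle\Psi(x),\Psi(y)\rangle$. For independent $X,X'\sim\mathbb P$, write, when these exist,
$$\mu=\mathbb E\Psi(X),\qquad \Sigma=\mathbb E[\Psi(X)\otimes\Psi(X)],\qquad \sigma=\|K_0(X,X')\|_2=\|\Sigma\|_{\rm HS}.$$
A Stein feature map has $\mu=0$ when $\mathbb P=\mathbb P_0$, and the KSD is $\|\mu\|$. We use one more property of the usual constructions: the elements of $\mathcal H$ move points.

**Assumption 1 (Flows).** For each $f\in\mathcal H$ and $t\in\mathbb R$ there are maps $\Phi^f_t:\mathcal X\to\mathcal X$ and $\mathcal J^f_t:\mathcal X\to(0,\infty)$, jointly measurable in $(f,t,x)$, such that $\mathsf T^f_tu=(u\circ\Phi^f_t)\,\mathcal J^f_t$ satisfies
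$$\mathsf T^f_0=\mathrm{id},\qquad \mathsf T^f_s\mathsf T^f_t=\mathsf T^f_{s+t},\qquad \int\mathsf T^f_tu\,\mathrm d\nu=\int u\,\mathrm d\nu\quad(u\in L^1(\nu)).$$

This assumption does not involve the target. We set $w^f_t=\mathsf T^f_tp$, so computing $w_t^f(x)$ takes one evaluation of $p$.

**Example 1 (Langevin–Stein KSD).** On $\mathbb R^d$, let $k(x,y)=\mathbb Ee^{\mathrm i\langle\omega,x-y\rangle}$ with $\omega$ symmetric and $\mathbb E|\omega|^4<\infty$. Take $\mathcal H=\mathcal H_k^d$ and $\Psi(x)=s(x)k(\cdot,x)+\nabla_xk(\cdot,x)$, where $s=\nabla\log p$. Each $f\in\mathcal H$ is a bounded vector field with bounded first and second derivatives. Let $\Phi^f$ be its flow and $\mathcal J^f$ the Jacobian determinant. For positive $p\in C^1$, Liouville's formula gives
$$\partial_t\log w^f_t(x)=\langle f,\Psi(\Phi^f_tx)\rangle. \tag{1}$$
The same holds on a closed Riemannian manifold, such as a sphere, if $\mathcal H$ embeds continuously in the $C^2$ vector fields and $\langle f,\Psi\rangle=\operatorname{div}(pf)/p$.

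### 3.2 KSD for Goodness-of-Fit Testing

Put $\psi_i=\Psi(X_i)$ and
$$S_i=\frac1{\sqrt n}\sum_{j\le i}\psi_j,\qquad U_i=\frac1n\sum_{j<l\le i}\langle\psi_j,\psi_l\rangle,\qquad U^R_n=\frac1n\sum_{j<l\le n}R_jR_l\langle\psi_j,\psi_l\rangle .$$
The wild bootstrap test is $\varphi^{\rm WB}_n=\mathbf 1\{U_n>\hat q\}$, where $\hat q$ is the $(1-\alpha)$-quantile of $U_n^R$ given the data. This is the V-statistic test of Kalinke et al. (2026) with unlimited bootstrap draws, because the diagonal terms cancel.

We have $\mathbb EU_n=(n-1)\|\mu\|^2/2$, $\operatorname{Var}U_n\le\sigma^2/2+n\sigma\|\mu\|^2$ and $\mathbb E\max(\hat q,0)^2\le\sigma^2/(2\alpha)$. Chebyshev's inequality therefore gives, for $n\ge2$,
$$\Pr(\varphi_n^{\rm WB}=0)\le \frac{C\sigma}{n\|\mu\|^2}. \tag{2}$$

## 4. Exact Goodness-of-Fit Testing with KSD

### 4.1 A Bounded Stein Identity

The function $\langle f,\Psi\rangle$ may be unbounded, and truncating it destroys its zero mean. We instead truncate the mass exchanged between points of a trajectory, which conserves the total.

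Fix $f\in\mathcal H$, $\Lambda>0$ and an integer $J\ge1$, and drop the superscript $f$. Let $h_j=2^{-j}/\Lambda$ and
$$\gamma_0=\min(w_0,2w_{-h_0}),\qquad \gamma_j=\operatorname{clip}\big(w_{h_j}-w_0;\ \Lambda h_j\min(w_0,w_{-h_j})\big)\quad(j\in[J]).$$
Define
$$A_f=\frac1p\left[\frac{\mathsf T_{h_0}\gamma_0-\gamma_0}{h_0}-\sum_{j=1}^J\frac{\mathsf T_{h_j}\gamma_j-\gamma_j}{2h_j}\right], \tag{3}$$
with $A_f=0$ where $p=0$.

**Lemma 1 (Bounded Stein identity).** *Under Assumption 1, the following hold for every target.*

1. *$|A_f|\le\Lambda(J+2)$ and $\mathbb E_{\mathbb P_0}A_f(X)=0$.*
2. *$A_f(x)$ can be computed from $2J+3$ evaluations of $p$.*
3. *Suppose $|a|\le\Lambda/8$ and that, for $|t|\le1/\Lambda$, $w_t(x)$ is positive and differentiable with $|\partial_t\log w_t(x)-a|\le\Lambda^2|t|/8$. Then $|A_f(x)-a|\le\Lambda2^{-J}$.*

The range of $A_f$ grows linearly in $J$ for all targets, while its error falls exponentially in $J$ for regular ones.

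### 4.2 The Test and Its Size

Choose $0<\varepsilon<\min(\alpha,1-\alpha)/10$ and an integer $b\ge1$ with $N:=n-2b^2\ge1$. Set
$$J=\lceil\log_2n\rceil,\qquad \Lambda=\min\left\{\Big(\frac{\log n}{\varepsilon}\Big)^5,\frac{\varepsilon\sqrt n}{J+3}\right\},\qquad \pi=\frac{\Lambda(J+3)}{\varepsilon\sqrt n}\le1 .$$
Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

1. **Pilot.** Split the last $2b^2$ observations into $2b$ blocks $\mathcal B_\ell$ of size $b$, and put
$$G_\ell=\frac1{\sqrt b}\sum_{j\in\mathcal B_\ell}R_j\psi_j,\qquad W_\ell=\frac1b\sum_{j<l\in\mathcal B_\ell}R_jR_l\langle\psi_j,\psi_l\rangle .$$
2. **Payoff.** Let $\hat q_1,\hat q_2$ be the empirical quantiles of $W_{b+1},\dots,W_{2b}$ at levels $1-\alpha+4\varepsilon$ and $1-\alpha+7\varepsilon$. Put $g(y)=3\varepsilon+\chi\big((y-\hat q_1)/(\hat q_2-\hat q_1)\big)$, or $g=0$ if $\hat q_1=\hat q_2$.
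3. **Fields.** For $i\in[N]$, with $\tau_i=1-i/n$, put
$$f_i=\frac1b\sum_{\ell=1}^b g'\big(U_{i-1}+\sqrt{\tau_i}\langle S_{i-1},G_\ell\rangle+\tau_iW_\ell\big)\,\big(S_{i-1}+\sqrt{\tau_i}\,G_\ell\big).$$
4. **Audits.** Let $a_i=\operatorname{clip}(\langle f_i,\psi_i\rangle;\Lambda)$, draw independent $I_i\sim\mathrm{Bernoulli}(\pi)$, and put
$$M_j=\alpha+\frac1{\sqrt n}\sum_{i\le j}\Big[a_i+\frac{I_i}{\pi}\big(A_{f_i}(X_i)-a_i\big)\Big].$$
5. **Decision.** Let $\theta$ be the first $j$ with $M_j\notin(\varepsilon,1-\varepsilon)$, or $N$ if there is none. Reject, written $\varphi_n=1$, with probability $M_\theta$.

The payoff $g(U_n)$ is a smoothed version of the KSD decision. The field $f_i$ estimates how its conditional expectation responds to the next feature, so that $M_j$ tracks this expectation. The density is evaluated only when $I_i=1$.

**Theorem 2 (Exact size).** *Let Assumption 1 hold. For every target $p$, every measurable $\Psi$ and all $n,\varepsilon,b$ as above,*
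$$\Pr(\varphi_n=1)=\alpha\qquad\text{when }\mathbb P=\mathbb P_0 .$$
*Under any $\mathbb P$, the expected number of evaluations of $p$ is at most $C\varepsilon^{-6}\sqrt n\log^7n$.*

**Remark 1.**

(a) **Computation.** Each $f_i$ is a linear combination of the $\psi_j$, so its flow requires no further access to the target. Apart from the audits, the test takes $O(n^2)$ kernel evaluations and arithmetic operations.

(b) **Numerical flows.** We treat flows as exactly computable. The size does not depend on this, because Lemma 1(1) holds when each $\mathsf T_{h_j}$ comes from any bijection with its Jacobian and $\mathsf T_{-h_j}$ comes from the inverse.

### 4.3 Power

Regularity is needed only for power.

**Assumption 2 ($\kappa$-regularity).** We have $0<\sigma<\infty$, and there is a measurable $L:\mathcal X\to(0,\infty)$ with the following properties. For $\mathbb P$-almost every $x$ and all $f,t$ with $L(x)\|f\||t|\le1$, $w^f_t(x)$ is positive and differentiable in $t$, and
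$$\big|\partial_t\log w_t^f(x)-\langle f,\Psi(x)\rangle\big|\le L(x)^2\|f\|^2|t| . \tag{4}$$
Moreover, for all $v\in\mathcal H$,
$$\|K_0(X,X')\|_*\le\kappa\sigma,\qquad \|\langle v,\Psi(X)\rangle\|_*\le\kappa\sqrt\sigma\|v\|,\qquad \|L(X)\|_*\,\|\Psi(X)\|_*\le\kappa\sigma . \tag{5}$$

For a fixed problem with $\sigma>0$, (5) holds for some $\kappa$ as soon as $\|\Psi(X)\|$ and $L(X)$ are sub-exponential. The constant can also be free of the dimension, even for multimodal targets.

**Proposition 3 (Dimension-free regularity).** *In Example 1, let $\beta\ge1$. Suppose that $p>0$, $s$ is $\beta$-Lipschitz, $\chi^2(\mathbb P,\mathbb P_0)\le\beta$, $\sigma\ge\sqrt d/\beta$, and $\|\langle\omega,v\rangle\|_4\le\beta|v|/\sqrt d$ for all $v$. Then Assumption 2 holds with $\kappa$ depending only on $\beta$.*

The condition on $\omega$ covers Gaussian and inverse multiquadric kernels with the customary bandwidth of order $\sqrt d$. Our main result is the following.

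**Theorem 4 (No loss of power).** *There is an absolute constant $c_0$ such that the following holds. Suppose $\varepsilon^{-c_0}\le b\le n^{1/8}$, and let Assumptions 1 and 2 hold with $\kappa\le1/\varepsilon$. Then*
$$\Pr\big(\varphi^{\rm WB}_n=1,\ \varphi_n=0\big)\le C\sqrt\varepsilon . \tag{6}$$
*If in addition $\mathbb P=\mathbb P_0$ and $\mu=0$, then $\Pr(\varphi_n\ne\varphi^{\rm WB}_n)\le C\sqrt\varepsilon$.*

**Remark 2.**

(a) **Tuning.** Take $\varepsilon=1/\log n$ and $b=\lceil\log^{c_0}n\rceil$. The loss then vanishes uniformly over all $\log n$-regular problems, and the test uses $O(\sqrt n\log^{13}n)$ density evaluations. No constant of the problem has to be known.

(b) **Strength of the comparison.** Both tests use the same data and the same nominal level, and the alternative need not be contiguous. Thus (6) preserves the whole limiting power function, and in particular every separation rate. By (2), the power tends to one whenever $n\|\mu\|^2/\sigma\to\infty$.

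(c) **Local consistency.** In Example 1 with a Lipschitz score, one can take $L^2$ to be a multiple of $1+\|\Psi\|$ (Section 5.3). The alternatives $\mathcal P_n$ of Kalinke et al. (2026) are then uniformly regular if $\sigma$ is bounded below on them. Their separation rate therefore holds with exact size.

(d) **Limitations.** The test is randomized and depends on the order of the data. The exponents are not optimized, and we make no claim about power at moderate $n$.

### 4.4 Necessity of Density Evaluations

Fix a positive integrable $p_0\in C^1(\mathbb R^d)$, with normalization $\mathbb P_0$. Let $\mathcal U$ consist of the targets $p_0e^{\phi}$, where $\phi$ is smooth and bounded with all its derivatives.

Consider any randomized test that accesses its target through finitely many adaptive queries. A *score query* at $x$ returns $\nabla\log p(x)$ and all its derivatives that exist there. A *density query* returns $p(x)$. Let $Q$ count the density queries at points other than $X_1,\dots,X_n$.

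**Theorem 5 (Lower bound).** *Suppose such a test $\varphi$ has size at most $\alpha$ for every target in $\mathcal U$. Let $\varrho=\mathrm d\mathbb P/\mathrm d\mathbb P_0$ be continuous and bounded, with $\vartheta:=\inf\varrho/\sup\varrho>0$. When the target is $p_0$ and the data are drawn from $\mathbb P$,*
$$\mathbb E\big[\varphi\,\vartheta^{Q}\big]\le\alpha,\qquad\text{and hence}\qquad \mathbb E\varphi\le\alpha+(1-\vartheta)\,\mathbb EQ .$$

**Remark 3.**

(a) **Optimality of $\sqrt n$.** For $\varrho=1+u/\sqrt n$ with $u$ bounded, continuous and centered, the power is at most $\alpha+2\|u\|_\infty\mathbb EQ/\sqrt n$. By (2), the KSD test has power close to one against such alternatives when $\|\mathbb E_{\mathbb P_0}[u\Psi]\|$ is large. A valid test with vanishing loss in (6) therefore needs $\mathbb EQ=\Omega(\sqrt n)$, already for the standard normal target.

(b) **Scores do not suffice.** The laws $\mathbb P$ in the theorem are dense in total variation among absolutely continuous laws. If $Q=0$, the worst-case size is thus at least the power against any such law. This applies to the wild bootstrap with or without Nyström acceleration. If $2^{1-n}\le\alpha$, the test $\varphi_n^{\rm WB}$ always rejects on data from a small ball where $K_0>0$. Its worst-case size over $\mathcal U$ is then one.

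### 4.5 Nyström-accelerated Exact Tests

Set aside $m$ observations $Z_1,\dots,Z_m$ as Nyström points and compute from them an operator $\Theta$ of rank at most $m$. Run the test on the remaining observations, with feature map $\Theta\Psi$, flows $\Phi^{\Theta^*f}$ and the tuning of Remark 2(a). Call the result $\tilde\varphi_n$. We consider two choices, each with a reference feature $\xi$.

* **KSD.** $\Theta$ is the orthogonal projection onto the span of the $\Psi(Z_j)$, and $\xi=\Psi$.
* **MMD.** Let $\phi$ be the feature map of a bounded kernel and $\xi=\phi-\mathbb E_{\mathbb P_0}\phi$. Take $\Theta=\hat\Sigma_{\phi\Psi}(\hat\Sigma_{\Psi\Psi}+\lambda)^{-1}$, formed from the centered empirical covariances of the Nyström points, with $\lambda=\min(m,\log n)^{-1/5}$.

The second choice is a control functional regression (Oates et al., 2017). Let $\varphi^\xi_n$ reject when $\|n^{-1/2}\sum_{i\le n}\xi(X_i)\|^2$ exceeds the $(1-\alpha)$-quantile of its null limit. This is the quadratic-time KSD test in the first case and the one-sample maximum mean discrepancy (MMD) test in the second. The MMD statistic requires integrals under the normalized target.

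**Theorem 6 (Exact Nyström tests).** *Under Assumption 1, $\tilde\varphi_n$ has size exactly $\alpha$ for every target. Apart from its $\sqrt n\,\mathrm{polylog}(n)$ expected audits, it takes $O(nm)$ kernel evaluations and $O(nm(m+b))$ operations.*

*Now fix a target for which, under $\mathbb P_0$, (4) holds, $\|\Psi(X)\|$ and $L(X)$ are sub-exponential, $\mu=0$ and $\mathbb E\|\xi\|^2>0$. In the MMD case, assume also that the functions $\langle f,\Psi\rangle$ are dense among the centered functions in $L^2(\mathbb P_0)$. If $m\to\infty$ and $m\le\sqrt n$, then*
$$\Pr(\tilde\varphi_n\ne\varphi^\xi_n)\to0$$
*under the null and under every contiguous sequence of alternatives.*

With $m=\lceil\log n\rceil$, the cost apart from the audits is $n\,\mathrm{polylog}(n)$. Unlike Theorem 4, this comparison is pointwise in the target.

## 5. Proofs

### 5.1 Proof of Lemma 1

The operations $\min$ and $\operatorname{clip}$ are positively homogeneous, so they commute with $\mathsf T_t$. Since $2h_j=h_{j-1}$,
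$$\mathsf T_{h_0}\gamma_0=\min(w_{h_0},2w_0),\qquad \mathsf T_{h_j}\gamma_j=\operatorname{clip}\big(w_{h_{j-1}}-w_{h_j};\ \Lambda h_j\min(w_{h_j},w_0)\big).$$
Only $w_0$ and $w_{\pm h_0},\dots,w_{\pm h_J}$ occur, which proves claim 2.

Both $\gamma_0$ and $\mathsf T_{h_0}\gamma_0$ lie in $[0,2p]$. For $j\ge1$, both $|\gamma_j|$ and $|\mathsf T_{h_j}\gamma_j|$ are at most $\Lambda h_jp$. The bracket in (3) is therefore bounded by $\Lambda(J+2)p$ in absolute value, and equals $pA_f$ everywhere. Each of its terms integrates to zero by Assumption 1. This proves claim 1.

For claim 3, note that $|\partial_t\log w_t(x)|\le\Lambda/4$ on $|t|\le h_0$. We have $e^{1/4}<2$, and $e^y(e^y-1)\le4y$ for $y=\Lambda h_j/4\le1/8$. Hence no truncation is active at $x$, and the sum telescopes:
$$w_0A_f=\frac{w_{h_0}-w_0}{h_0}-\sum_{j=1}^J\left(\frac{w_{h_{j-1}}-w_0}{h_{j-1}}-\frac{w_{h_j}-w_0}{h_j}\right)=\frac{w_{h_J}-w_0}{h_J}.$$
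Let $z=\log(w_{h_J}/w_0)$. Then $|z-ah_J|\le\Lambda^2h_J^2/16$ and $|e^z-1-z|\le z^2\le\Lambda^2h_J^2/16$. Dividing by $h_J$ gives the claim. ∎

### 5.2 Proof of Theorem 2

Let $\mathcal F_i$ be generated by the pilot, its signs and $(X_j,I_j)_{j\le i}$. The field $f_i$ is $\mathcal F_{i-1}$-measurable, and
$$\mathbb E[M_i-M_{i-1}\mid\mathcal F_{i-1},X_i]=A_{f_i}(X_i)/\sqrt n .$$
By Lemma 1, $(M_i)$ is a martingale when $\mathbb P=\mathbb P_0$. For any data,
$$|M_i-M_{i-1}|\le\frac{\Lambda+\Lambda(J+2)}{\pi\sqrt n}=\varepsilon ,$$
so $M_\theta\in[0,1]$. Optional stopping gives $\Pr(\varphi_n=1)=\mathbb EM_\theta=\alpha$. The expected number of evaluations is at most $n\pi(2J+3)$. ∎

### 5.3 Proof of Proposition 3

In this proof $C$ depends on $\beta$. Let $\|f\|=1$. The reproducing property gives $|f(x)|\le1$ and $\|Df(x)\|_{\rm HS}\le\beta/\sqrt d$. For $|t|\le1/(2\beta)$, the map $x\mapsto x+tf(x)$ is a diffeomorphism. Expanding the log-determinant and using the Lipschitz score,
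$$\log\frac{p(x+tf(x))\det(I+tDf(x))}{p(x)}\ge t\langle f,\Psi(x)\rangle-Ct^2 .$$
The ratio on the left has $\mathbb P_0$-mean one, so $\mathbb E_{\mathbb P_0}e^{t\langle f,\Psi\rangle}\le e^{Ct^2}$. The same argument with translations shows that each coordinate of $s$ is sub-Gaussian.

We also have $\|\Psi\|^2=|s|^2+\mathbb E|\omega|^2\le|s|^2+\beta^2$. It follows that
$$\|\langle f,\Psi(X)\rangle\|_r\le Cr,\qquad \|\Psi(X)\|_r\le C\sqrt{dr}$$
under $\mathbb P_0$, and by Cauchy–Schwarz also under $\mathbb P$. Conditioning on $X'$ gives $\|K_0(X,X')\|_r\le Cr^{3/2}\sqrt d$.

The vector $\Psi(x)$ is represented isometrically by the function $\omega\mapsto(s(x)+\mathrm i\omega)e^{\mathrm i\langle\omega,x\rangle}$. Hence
$$\|\Psi(x)-\Psi(y)\|\le L(x)^2|x-y|,\qquad L(x)^2=\beta+\beta(|s(x)|+\beta)/\sqrt d .$$
Together with (1) and $|\Phi_t^fx-x|\le|t|\|f\|$, this gives (4) with $\|L(X)\|_*\le C$. Since $\sigma\ge\sqrt d/\beta$, (5) follows. ∎

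### 5.4 Proof of Theorem 4

Replacing $(\Psi,\Phi^f,L)$ by $(c\Psi,\Phi^{cf},cL)$ changes neither the tests nor $\kappa$. We may thus assume $\sigma=1$, so that $\|\mu\|^2\le\|\Sigma\|_{\rm op}\le1$. We may also assume $\varepsilon\le\varepsilon_0(\alpha)$, which makes $n$ large. In particular, $N\ge n/2$ and $\Lambda=(\log n/\varepsilon)^5$.

We write $\mathsf p$ for any bound of the form $C\varepsilon^{-c}$ with $c$ absolute. A quantity is *negligible* if it is at most $\mathsf p\,b^{-c'}$ for an absolute $c'>0$. Taking $c_0$ large and $\varepsilon_0$ small makes each of the finitely many negligible bounds below at most $\varepsilon^3$.

Let $G\sim\mathcal N(0,\Sigma)$ be independent of everything else, and let $W=(\|G\|^2-\operatorname{tr}\Sigma)/2$. Then $\mathbb EW^2=1/2$ and $\|W\|_4\le C$. Let $F$ be the distribution function of $W$. We follow the test up to the deterministic time
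$$T=\min\big\{N,\lfloor\sqrt n/(\varepsilon\|\mu\|)\rfloor\big\},$$
with $T=N$ if $\mu=0$. Put $v_0=T\mu/\sqrt n$, so that $\|v_0\|\le1/\varepsilon$.

**Moment bounds.** Let $\psi$ be a fresh copy of $\Psi(X)$ and suppose $i\|\mu\|\le2\sqrt n/\varepsilon$. This covers all $i\le T$, and all $i\le n$ if $T=N$. Split $S_i$ into its mean and its centered part. Then (B.1), (5) and $\|\psi\|_*\ge1/4$ give, for $r\ge2$,
$$\begin{aligned}
\|\langle S_i,\psi\rangle\|_r+\|\langle G_\ell,\psi\rangle\|_r&\le C\varepsilon^{-2}r^{5/2},\\
\|S_i\|_r+\|G_\ell\|_r&\le C\varepsilon^{-1}r^{5/2}\|\psi\|_* .
\end{aligned}\tag{7}$$
For fixed $v$ we have $\|\langle v,G\rangle\|_4\le2\|\langle v,\psi\rangle\|_2$. Hence $\langle S_i,G\rangle$, $\langle\psi,G\rangle$ and $\langle G,G'\rangle$ have $L^4$ norm at most $\mathsf p$, where $G'$ is an independent copy of $G$.

**Step 1: thresholds.** For $j\ge b$, let $B^R=j^{-1}\sum_{l<l'\le j}R_lR_{l'}\langle\psi_l,\psi_{l'}\rangle$. We claim that for every $x$,
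$$\mathbb E\,\big|\Pr(B^R\le x\mid X_1,\dots,X_j)-F(x)\big|\le\varepsilon^2 . \tag{8}$$
Let $\phi$ be a smooth upper or lower approximation of $\mathbf 1_{(-\infty,x]}$ with transition width $\varepsilon^5$, and let $\bar\phi=\phi-\mathbb E\phi(W)$. Following Hoeffding (1952), take a second set of signs $R'$ and write
$$\mathbb E\big(\mathbb E_R\bar\phi(B^R)\big)^2=\mathbb E\,\bar\phi(B^R)\bar\phi(B^{R'}).$$
Apply Lemma A.1 to $\zeta=(R\psi,R'\psi)$, whose covariance is $\Sigma\oplus\Sigma$, with the two coordinate projections. The Gaussian counterpart of the right-hand side is zero, so the display is negligible. By Lemma A.2, $|\mathbb E\phi(W)-F(x)|\le C\varepsilon^{5/2}$. This proves (8).

With $j=n$, Markov's inequality at two points shows that, with probability at least $1-2\varepsilon$,
$$q_-:=F^{-1}(1-\alpha-2\varepsilon)<\hat q\le F^{-1}(1-\alpha+2\varepsilon). \tag{9}$$

Let $\mathcal E$ be the event that the empirical distribution function of $W_{b+1},\dots,W_{2b}$ is uniformly within $\varepsilon$ of $F$. By (8) with $j=b$ and by (B.4), $\Pr(\mathcal E)\ge1-\varepsilon$. On $\mathcal E$, continuity of $F$ gives
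$$F(\hat q_1)-(1-\alpha)\in[3\varepsilon,5\varepsilon],\qquad F(\hat q_2)-(1-\alpha)\in[6\varepsilon,8\varepsilon].$$
Lemma A.2 then yields $\hat q_2-\hat q_1\ge\varepsilon^2/C$. Consequently, on $\mathcal E$,
$$\mathbb E_Gg(W)\le\alpha,\qquad \|g^{(j)}\|_\infty\le C\varepsilon^{-2j}\ \ (j\le4),\qquad \hat q_2\le q_+:=F^{-1}(1-\alpha+9\varepsilon). \tag{10}$$
The same lemma gives $|q_\pm|\le C$ and $q_+-q_-\le C\varepsilon$.

In Steps 2–4 we condition on the last $b$ blocks and assume $\mathcal E$, so that $g$ is fixed.

**Step 2: the ideal fields.** Define
$$u_i=\mathbb E_G\,g\big(U_i+\sqrt{\tau_i}\langle S_i,G\rangle+\tau_iW\big).$$
Then $u_0\le\alpha$ and $3\varepsilon\le u_i\le1+3\varepsilon$. Let
$$Y_i=U_{i-1}+\sqrt{\tau_i}\langle S_{i-1},G\rangle+\tau_iW,\qquad V_i=S_{i-1}+\sqrt{\tau_i}\,G,\qquad f_i^*=\mathbb E_G[g'(Y_i)V_i].$$
The vector $\sqrt{\tau_{i-1}}\,G$ has the law of $\sqrt{\tau_i}\,G+G'/\sqrt n$. With $W'$ built from $G'$, this gives the exact identities
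$$u_i=\mathbb E_G\,g\Big(Y_i+\frac{\langle V_i,\psi_i\rangle}{\sqrt n}\Big),\qquad u_{i-1}=\mathbb E_{G,G'}\,g\Big(Y_i+\frac{\langle V_i,G'\rangle}{\sqrt n}+\frac{W'}n\Big).$$
Expanding both around $Y_i$,
$$u_i-u_{i-1}=\frac{\langle f_i^*,\psi_i\rangle}{\sqrt n}+\frac1{2n}\mathbb E_G\Big[g''(Y_i)\big(\langle V_i,\psi_i\rangle^2-\langle V_i,\Sigma V_i\rangle\big)\Big]+r_i ,$$
where $\mathbb E|r_i|\le\mathsf p\,n^{-3/2}$ for $i\le T$ by the moment bounds.

Because $\Sigma$ is the uncentered second moment under $\mathbb P$, the middle terms are martingale differences even when $\mu\ne0$. Each has $L^2$ norm at most $\mathsf p/n$. Doob's inequality gives
$$\mathbb E\max_{j\le T}\Big|u_j-u_0-\frac1{\sqrt n}\sum_{i\le j}\langle f_i^*,\psi_i\rangle\Big|\le\frac{\mathsf p}{\sqrt n}. \tag{11}$$

**Step 3: the estimated fields.** Fix $i\le T$ and $v\in\{\psi_i,v_0\}$, and condition on $X_1,\dots,X_i$. Put
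$$H=16/\varepsilon+|\langle S_{i-1},v\rangle|+\|\langle S_{i-1},\psi\rangle\|_4'+\|\langle v,\psi\rangle\|'_4 ,$$
where the primed norms integrate over $\psi$ only. Unconditionally, $\|H\|_4\le\mathsf p$ by (5), (7) and (B.1).

Conditionally, $\langle f_i,v\rangle$ is an average of $b$ i.i.d. terms with second moment at most $\mathsf pH^2$. To compare their mean with $\langle f_i^*,v\rangle$, apply Lemma A.1 with
$$\zeta=R\psi,\quad (B_1,v_1)=(\tau_iI,\sqrt{\tau_i}S_{i-1}),\quad (B_2,v_2)=(0,\sqrt{\tau_i}\,v),$$
and $\phi(y)=g'(U_{i-1}+y_1)(\langle S_{i-1},v\rangle+y_2)$. The bias is at most $\mathsf pH^4b^{-1/2}$. It is also at most $\mathsf pH$, and hence at most $\mathsf pH^2b^{-1/6}$ by a weighted geometric mean. Therefore
$$\|\langle f_i-f^*_i,v\rangle\|_2\le\mathsf p\,b^{-1/6}.$$
Now decompose
$$\frac1{\sqrt n}\sum_{i\le j}\langle f_i-f^*_i,\psi_i\rangle=\frac1{\sqrt n}\sum_{i\le j}\langle f_i-f^*_i,\psi_i-\mu\rangle+\frac1T\sum_{i\le j}\langle f_i-f^*_i,v_0\rangle .$$
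The first sum is an $(\mathcal F_j)$-martingale, and centering $\psi_i$ does not increase the second moments. Use Doob's inequality for it and the triangle inequality for the second sum:
$$\mathbb E\max_{j\le T}\Big|\frac1{\sqrt n}\sum_{i\le j}\langle f_i-f^*_i,\psi_i\rangle\Big|\le\mathsf p\,b^{-1/6}. \tag{12}$$

**Step 4: the audits.** The field $f_i$ is independent of $X_i$. By (5), (7) and (10), for $i\le T$,
$$\|\langle f_i,\psi_i\rangle\|_r+\big\|L(X_i)f_i\big\|_r\le C\varepsilon^{-4}r^{9/2}.$$
Take $r=2\log n$ and use Markov's inequality. With probability at least $1-2/n$, all $i\le T$ satisfy
$$|\langle f_i,\psi_i\rangle|\le\Lambda/8,\qquad L(X_i)\|f_i\|\le\Lambda/3 .$$
Then $a_i=\langle f_i,\psi_i\rangle$, and (4) with Lemma 1(3) gives $|A_{f_i}(X_i)-a_i|\le\Lambda/n$. All audits up to time $T$ together contribute at most $\Lambda/(\pi\sqrt n)\le\varepsilon/3$ to $M_j$.

The bounds (11) and (12) are negligible. Since $u_0\le\alpha$, we conclude that, with probability at least $1-C\varepsilon$, the event $\mathcal E$ holds and
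$$M_j\ge u_j-\varepsilon\ge2\varepsilon\qquad\text{for all }j\le T. \tag{13}$$
If (13) holds and $u_T\ge1$, then $M$ leaves $(\varepsilon,1-\varepsilon)$ at the upper end, and the test rejects with conditional probability at least $1-\varepsilon$. It remains to prove
$$\Pr(\mathcal E,\ \varphi^{\rm WB}_n=1,\ u_T<1)\le C\sqrt\varepsilon .$$

**Step 5: the case $T<N$.** Here $1/(2\varepsilon)\le\|v_0\|\le1/\varepsilon$. The variable $Y=U_T+\sqrt{\tau_T}\langle S_T,G\rangle+\tau_TW$ is independent of the pilot and satisfies
$$\mathbb EY=\frac{T(T-1)}{2n}\|\mu\|^2\ge\frac1{16\varepsilon^2},\qquad \operatorname{Var}Y\le C(1+\|v_0\|^2)\le\frac C{\varepsilon^2}.$$
Thus $\Pr(Y<q_+)\le C\varepsilon^2$. On $\mathcal E$ we have $g=1+3\varepsilon$ on $[q_+,\infty)$, so $\mathbb E[(1+3\varepsilon-u_T)\mathbf 1_{\mathcal E}]\le C\varepsilon^2$. Markov's inequality gives $\Pr(\mathcal E,u_T<1)\le C\varepsilon$.

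**Step 6: the case $T=N$.** Here $\sqrt n\|\mu\|\le2/\varepsilon$. With $\bar\psi_i=\psi_i-\mu$,
$$U_n=\frac1n\sum_{i<j}\langle\bar\psi_i,\bar\psi_j\rangle+\frac{n-1}{n}\sum_i\langle\mu,\bar\psi_i\rangle+\frac{n-1}2\|\mu\|^2 .$$
The covariance of $\bar\psi_i$ has Hilbert–Schmidt norm at least $1-\|\mu\|^2\ge1/2$. Apply Lemma A.1, with $H=\mathsf p$, to a smooth majorant of $\mathbf 1_{[q_-,q_+]}$ with transition width $\varepsilon$. Lemma A.2 then gives
$$\Pr(q_-\le U_n\le q_+)\le C\sqrt\varepsilon .$$
By (9), outside an event of probability $C\sqrt\varepsilon$, a rejection by $\varphi_n^{\rm WB}$ implies $U_n>q_+$. On $\mathcal E$ this means $g(U_n)=1+3\varepsilon$. Finally,
$$|u_N-g(U_n)|\le\|g'\|_\infty\Big(|U_n-U_N|+\mathbb E_G\big|\sqrt{\tau_N}\langle S_N,G\rangle+\tau_NW\big|\Big).$$
By (7), the bracket has mean at most $\mathsf p\,b^2/\sqrt n$, which is negligible because $n\ge b^8$. Hence $u_N\ge1$ outside a further event of probability $C\varepsilon$. This proves (6).

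**Step 7: the null.** If $\mu=0$, Lemmas A.1 and A.2 show that the distribution function of $U_n$ is uniformly within $\varepsilon$ of $F$. With (9), this gives $\Pr(\varphi_n^{\rm WB}=1)\ge\alpha-5\varepsilon$. By Theorem 2 and (6),
$$\Pr(\varphi_n\ne\varphi_n^{\rm WB})=2\Pr(\varphi_n^{\rm WB}=1,\varphi_n=0)+\alpha-\Pr(\varphi_n^{\rm WB}=1)\le C\sqrt\varepsilon . \qquad∎$$

### 5.5 Proof of Theorem 5

We cut small random holes in $p_0$, so that samples from the resulting target look like samples from $\mathbb P$.

**Construction.** Let $\bar\varrho=\sup\varrho$ and $0<\eta<1/4$. Partition $\mathbb R^d$ by a uniformly shifted grid of cubes of side $\eta$. The *core* of a cube is the concentric open cube of side $\eta(1-2\eta)$. Given the grid, keep each cube $c$ independently with probability
$$\frac{\mathbb P(c)}{\bar\varrho\,\mathbb P_0(c)}\in[\vartheta,1].$$
Let $\chi_c$ be translates of a smooth $[0,1]$-valued function that equals one on the core and vanishes outside a compact subset of the cube's interior. Put
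$$\phi=\log\eta\sum_{c\text{ not kept}}\chi_c,\qquad p=p_0e^\phi\in\mathcal U,\qquad Z=\int e^\phi\,\mathrm d\mathbb P_0 .$$

Given the grid, the $\mathbb P_0$-mass of the kept cubes has mean $1/\bar\varrho$ and variance at most $\max_c\mathbb P_0(c)$. This variance tends to zero with $\eta$, uniformly in the shift. The expected mass outside the cores is at most $2d\eta$. Hence $Z\to1/\bar\varrho$ in probability as $\eta\to0$.

**Coupling.** Fix data $x_1,\dots,x_n$ and the seed of the test, and run it with the target $p_0$. This determines finitely many query points, the count $Q$ and the decision $\varphi$. Let $\mathcal G$ be the event that every $x_i$ and every density query lies in a kept cube, and every score query lies in a core.

On $\mathcal G$, all answers under $p$ equal those under $p_0$, so the two runs coincide. Each score query misses the cores with probability at most $2d\eta$. By continuity of $\varrho$,
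$$\liminf_{\eta\to0}\Pr(\mathcal G)\ge\vartheta^Q\prod_{i}\frac{\varrho(x_i)}{\bar\varrho},\qquad\text{so}\qquad \liminf_{\eta\to0}\mathbb E[\mathbf 1_{\mathcal G}Z^{-n}]\ge\vartheta^Q\prod_i\varrho(x_i).$$

**Conclusion.** On $\mathcal G$, the null law of the data for $p$ has density $Z^{-n}$ with respect to $\mathbb P_0^n$ at $(x_1,\dots,x_n)$. Averaging the size constraint over $p$ gives
$$\alpha\ge\mathbb E_{\rm seed}\int\varphi\;\mathbb E[\mathbf 1_{\mathcal G}Z^{-n}]\,\mathrm d\mathbb P_0^n .$$
Fatou's lemma yields the first claim. The second follows from $1-\vartheta^Q\le(1-\vartheta)Q$. ∎

### 5.6 Proof of Theorem 6

Theorem 2, applied conditionally on the Nyström points, gives the size. After $O(m^3)$ preprocessing, the coordinates of $\Theta\Psi(x)$ cost $m$ kernel evaluations and $O(m^2)$ operations. Each $f_i$ costs $O(bm)$ operations.

By contiguity, it suffices to prove the last claim under $\mathbb P_0$. We first show
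$$\delta_n^2:=\mathbb E\big[\|\Theta\Psi(X)-\xi(X)\|^2\mid\Theta\big]=o_P(1),\qquad \|\Theta\|_{\rm op}^2=o_P(\log n). \tag{14}$$

In the KSD case, an infinite i.i.d. sequence $\Psi(Z_j)$ is almost surely dense in the support of its law. Dominated convergence gives (14).

In the MMD case, let $\Theta_\lambda$ be the population version of $\Theta$. The resolvent identity gives
$$\|\Theta-\Theta_\lambda\|_{\rm op}=O_P(\lambda^{-2}m^{-1/2})=o_P(1),\qquad \|\Theta\|_{\rm op}=O_P(1/\lambda).$$
Let $T_0$ be the integral operator of $K_0$ on $L^2(\mathbb P_0)$. For every vector $e$,
$$\langle e,\Theta_\lambda\Psi\rangle=T_0(T_0+\lambda)^{-1}\langle e,\xi\rangle .$$
This converges to $\langle e,\xi\rangle$ in $L^2(\mathbb P_0)$ by the density assumption. Summing over an orthonormal basis, with dominated convergence, gives (14).

By (14), the Hilbert–Schmidt norm of the covariance of $\Theta\Psi$ converges to a positive limit. Condition (4) holds for $\Theta\Psi$ with $\|\Theta\|_{\rm op}L$ in place of $L$. The new problem is therefore $\log n$-regular with probability tending to one. By Theorem 4, $\tilde\varphi_n$ agrees with the bootstrap test for $\Theta\Psi$ with probability tending to one.

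Let $U^\xi_n$ and $W^\xi$ be the analogues of $U_n$ and $W$ for $\xi$. Since $\delta_n\to0$ and $m=o(n)$, a second-moment calculation shows that the statistic of this bootstrap test is $U_n^\xi+o_P(1)$. The Gaussian vectors associated with $\Theta\Psi$ and $\xi$ can be coupled at $L^2$ distance $\delta_n$. By (9) and Lemma A.2, the bootstrap threshold therefore converges to the $(1-\alpha)$-quantile of $W^\xi$. Finally,
$$\Big\|n^{-1/2}\sum_i\xi(X_i)\Big\|^2=2U_n^\xi+\mathbb E\|\xi\|^2+o_P(1),$$
and $U^\xi_n$ converges in law to the continuous variable $W^\xi$. The claim follows. ∎

## Appendix A. Auxiliary Results

The first lemma is a form of the Lindeberg invariance principle for quadratic statistics; compare Mossel et al. (2010) and Huang et al. (2023).

**Lemma A.1 (Invariance).** *Let $\zeta_1,\zeta_2,\dots$ be i.i.d., centered, square-integrable Hilbert-valued variables with covariance $\Gamma$, and let $G\sim\mathcal N(0,\Gamma)$. For $r=1,2$, let $B_r$ be a bounded self-adjoint operator and $v_r$ a vector. Suppose $\|\langle\zeta_1,B_r\zeta_2\rangle\|_4\le H$ and $\|\langle v_r,\zeta_1\rangle\|_4\le H$, where $H\ge1$. Put*
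$$Y^{(j)}_r=\frac1j\sum_{l<l'\le j}\langle\zeta_l,B_r\zeta_{l'}\rangle+\frac1{\sqrt j}\sum_{l\le j}\langle v_r,\zeta_l\rangle,\qquad Y_r=\frac{\langle G,B_rG\rangle-\operatorname{tr}(B_r\Gamma)}2+\langle v_r,G\rangle .$$
*If $\phi\in C^3(\mathbb R^2)$ and its partial derivatives up to order three are bounded by $a(H+|y|)$, then*
$$|\mathbb E\phi(Y^{(j)})-\mathbb E\phi(Y)|\le CaH^4j^{-1/2}.$$

*Proof.* Replace the $\zeta_l$ one at a time by independent copies $\tilde G_l$ of $G$. The moment hypotheses persist, up to a constant, for all mixed pairs.

At each replacement the statistic has the form $Y'+\Delta$, where $Y'$ does not involve the replaced variable and $\Delta$ is linear in it. By (B.1), $\|Y'\|_4\le CH$ and $\|\Delta\|_4\le CHj^{-1/2}$. The Taylor terms of order at most two have the same expectation before and after the replacement. The remainders are at most
$$Ca\,\mathbb E\big[(H+|Y'|+|\Delta|)|\Delta|^3\big]\le CaH^4j^{-3/2}.$$

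After all $j$ replacements, take $G=j^{-1/2}\sum_l\tilde G_l$. The $r$-th coordinate of the statistic differs from $Y_r$ by $(2j)^{-1}\sum_l(\langle\tilde G_l,B_r\tilde G_l\rangle-\operatorname{tr}(B_r\Gamma))$. This has $L^2$ norm at most $Hj^{-1/2}$ and contributes at most $CaH^2j^{-1/2}$. ∎

**Lemma A.2 (Gaussian quadratic forms).** *Let $G\sim\mathcal N(0,\Gamma)$ with $1/2\le\|\Gamma\|_{\rm HS}\le1$, and let $W=(\|G\|^2-\operatorname{tr}\Gamma)/2$ have distribution function $F$.*

1. *For every vector $v$ and interval $I$, $\Pr(W+\langle v,G\rangle\in I)\le C|I|^{1/2}$.*
2. *On each compact subinterval of $(0,1)$, $F^{-1}$ is bounded and Lipschitz, with constants that depend only on the subinterval.*

*Proof.* The variance of $W+\langle v,G\rangle$ is at least $1/8$. Claim 1 follows from (B.2) by finite-dimensional approximation.

Since $W$ is a convex function of $G$, (B.3) shows that $\log F$ is concave. Hence $y\mapsto F^{-1}(e^y)$ is convex on $(-\infty,0)$. Chebyshev's inequality bounds this function on compact sets, uniformly in $\Gamma$. A bounded convex function is Lipschitz on any strictly smaller interval, which proves claim 2. ∎

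## Appendix B. Additional Results

**(B.1)** (Rio, 2009.) For martingale differences $d_i$ and $r\ge2$,
$$\Big\|\sum_id_i\Big\|_r^2\le(r-1)\sum_i\|d_i\|_r^2 .$$
The Hilbert-valued case follows from the real case by pairing with an independent isonormal Gaussian process.

**(B.2)** (Carbery and Wright, 2001.) If $Y\neq0$ is a polynomial of degree at most two in finitely many Gaussian variables, then $\Pr(|Y|\le t\|Y\|_2)\le C\sqrt t$, with $C$ absolute.

**(B.3)** (Borell, 1974.) A Gaussian measure $\gamma$ satisfies $\gamma((1-t)A+tB)\ge\gamma(A)^{1-t}\gamma(B)^t$ for closed bounded convex sets $A,B$ and $t\in(0,1)$.

**(B.4)** (Massart, 1990.) The empirical distribution function $\hat F$ of $b$ i.i.d. draws from $F$ satisfies $\Pr(\|\hat F-F\|_\infty>t)\le2e^{-2bt^2}$.
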